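# Cross-Validation Is an Optimal Specification Test: Null Bounds, Exact Adaptation, and the Price of Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing parameters chosen for prediction are widely held to be wrong for testing. We show that this belief fails when the kernel and the ridge parameter are cross-validated together. Regress the residuals of a parametric model on the covariates by kernel ridge regression, and minimize the leave-one-out error over $M$ kernels and a continuum of ridge parameters. For every design and every family of kernels, the resulting reduction in squared error is at most $(4+o_p(1))\sigma^2\log M$ under the null. It exceeds this level once one kernel has signal-to-noise ratio above $\sqrt{2\log M}$. Under homoscedasticity, the test compares $n$ times the cross-validated $R^2$ with $4\log M$, and it needs no sample splitting, bootstrap or orthogonalization. Over bounded Sobolev alternatives it attains the exact adaptive detection boundary, constant included, in every dimension and for every positive smoothness. We also determine what sample splitting costs. No selection rule followed by a quadratic statistic can beat the boundary of the selection sample alone, and the cross-validated selector attains that boundary when the smoothness exceeds $d/4$.

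## 1. Introduction

A parametric regression model is checked by asking whether its residuals can be predicted from the covariates. Write

$$Y_i=\mathcal M_{\theta_0}(X_i)+f(X_i)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i\mid X_i)=0,\qquad i=1,\dots,n,$$

where $\theta_0$ is the true or pseudo-true parameter and $f$ is the misspecification. We test

$$H_0: f=0\qquad\text{against}\qquad H_1: f\neq0 .$$

Li (2025) fits the residuals by kernel ridge regression (KRR) and builds test statistics from the fit. The bandwidth and the ridge parameter $\lambda$ are chosen jointly by cross-validation (CV) on a separate selection sample. That paper finds the limit law of the selector over a fixed compact tuning set. It leaves open whether the selector is optimal, how the sample should be split, and whether splitting can be avoided.

**The tuning problem.** There is a standard reason to expect that CV is not optimal. A function of smoothness $s$ in dimension $d$ can be estimated at the rate $n^{-s/(2s+d)}$, but it can be detected at the faster rate $n^{-2s/(4s+d)}$, and the two rates call for different bandwidths. Guerre and Lavergne (2005) explain why criteria of the Akaike and Schwarz type reach only the slower rate. Such criteria penalize a statistic by its variance, whereas a test should penalize it by its standard deviation.

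**Related work.** Adaptive tests have therefore used criteria built for testing. Spokoiny (1996) found the adaptive rate $(\sqrt{\log\log n}/n)^{2s/(4s+1)}$ in white noise. Horowitz and Spokoiny (2001) and Guerre and Lavergne (2005) attain its analogue in regression, under conditions that include $s\ge d/4$. Kernel tests either maximize an estimate of power on held-out data (Gretton et al., 2012) or aggregate over a grid (Schrab et al., 2023). Hagrass and Sriperumbudur (2026) aggregate over bandwidth and regularization together by a Bonferroni correction. Sang, Lin and Zhu (2026) obtain detection rates for a regularized specification test whose $\lambda$ depends on the unknown smoothness. CV errors have also been used directly as test statistics (Gauran, Ombao and Yu, 2024). We know of no earlier result showing that least-squares CV attains the adaptive testing rate.

Exact constants go back to Ermakov (1990). Ingster and Suslina (2003, Chapter 7) found the adaptive boundary in white noise; as Ji and Nussbaum (2012) point out, their test depends on the radius of the Sobolev ball. Ingster and Sapatinas (2009) found the nonadaptive constant in random-design regression for $s>d/4$.

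**Why joint tuning is different.** Let $r$ be the residual vector and let $K^\circ$ be the Gram matrix with its diagonal set to zero. For large $\lambda$, the leave-one-out predictions are close to $tK^\circ r$ with $t=1/(n\lambda)$. Tuning $\lambda$ then reduces the squared error by

$$\max_{t\ge0}\big\{2t\,r^\top K^\circ r-t^2\|K^\circ r\|^2\big\}=\frac{(r^\top K^\circ r)_+^2}{\|K^\circ r\|^2}.$$

For a small bandwidth, this is about $2\sigma^2$ times the squared positive part of the studentized kernel conditional moment (KCM) statistic (Zheng, 1996; Muandet, Jitkrittum and Kübler, 2020). The ridge parameter thus turns the variance penalty into a studentization, and the bandwidth is left free to maximize power. Kübler et al. (2022) use a related link between squared loss and signal-to-noise ratio for two-sample witness functions. This calculation is only a guide: our proofs treat the exact criterion over the whole range of $\lambda$.

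**Contribution 1: size and power for every design.** Theorem 1 is a finite-sample bound on how much CV can gain from pure noise. Its leading constant is $4$, whatever the design, the dimension and the kernels. Theorem 2 shows that the gain exceeds this bound once one kernel has signal-to-noise ratio above $\sqrt{2\log M}$.

**Contribution 2: exact optimality.** With Gaussian kernels the test attains the adaptive rate for every $s>0$ (Corollary 2). With one additional shape parameter it attains the exact adaptive boundary, which no test can improve (Theorem 3). It is essential that $\lambda$ may tend to zero (Proposition 1).

**Contribution 3: the selector and the split.** Within the protocol of Li (2025), CV over an enlarged tuning set is an exactly optimal selector (Theorem 4). The protocol itself multiplies the required sample size by the reciprocal of the selection share.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb P_X)$. For a square matrix $A$, $A^\circ=A-\operatorname{diag}A$. The vector $(f(X_i))_i$ is $\mathbf f$. Positive constants $c,C$ may change from line to line. The function $f$, the error laws and the kernels may depend on $n$, so uniform statements are proved along arbitrary sequences.

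Section 2 defines the test and studies its size and power. Section 3 proves optimality, Section 4 treats sample splitting, and Section 5 concludes. The proofs are in the Appendix.

## 2. The Cross-Validation Test and Its Properties

This section makes no assumption on the design. Section 2.1 defines the statistic, Section 2.2 bounds it under the null, and Section 2.3 bounds it from below under alternatives.

### 2.1 The Criterion and the Statistic

The residual vector is $r=\mathbf f+\varepsilon+\zeta$, where $\zeta_i=\mathcal M_{\theta_0}(X_i)-\mathcal M_{\hat\theta}(X_i)$ is the estimation effect. The constants $\sigma>0$, $\kappa\geq 3$ and $b>0$ are fixed.

**Assumption 1.** Given the design, the $\varepsilon_i$ are independent and centered, their variances lie in $[\sigma^2/\kappa,\sigma^2]$, and $\mathbb E\exp\{\varepsilon_i^2/(\kappa\sigma^2)\}\le2$.

**Assumption 2.** $\|f\|_\infty\le b$ and $\|\zeta\|=O_p(1)$.

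The condition on $\zeta$ holds if $\hat\theta$ is $\sqrt n$-consistent and $\mathcal M_\theta(X)$ is Lipschitz in $\theta$ with a square-integrable Lipschitz constant.

Let $\mathcal K$ be a set of $M$ positive semidefinite kernels with $k(x,x)=1$. For $\ell\in(0,1/2]$, the tuning set is

$$\Upsilon=\mathcal K\times[1/(n\ell),\infty].$$

The lower limit keeps every leverage below $\ell$. In the examples it is $(\log n)^3/n$.

For $\eta=(k,\lambda)\in\Upsilon$, let $\hat w_\eta^{(-i)}$ minimize $\sum_{j\ne i}(r_j-w(X_j))^2+n\lambda\|w\|_{\mathcal H_k}^2$. Then $\hat w^{(-i)}_\eta(X_i)=(H_\eta r)_i$, and the usual leave-one-out identity gives

$$H_\eta=(I-\operatorname{diag}S_\eta)^{-1}S_\eta^\circ,\qquad S_\eta=K(K+n\lambda I)^{-1}.$$

Define the *gain* of $\eta$ on a vector $y$ by

$$G(\eta;y)=\|y\|^2-\|y-H_\eta y\|^2=y^\top Q_\eta y,\qquad Q_\eta=H_\eta+H_\eta^\top-H_\eta^\top H_\eta .$$

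The CV selector $\hat\eta$ maximizes $G(\eta;r)$ over $\Upsilon$. Our statistic is $\hat G=G(\hat\eta;r)$, and the *CV test with constant $a$* rejects when

$$\hat G>a\,\hat\sigma^2\log M .$$

The default is $\hat\sigma^2=\|r\|^2/n$. The rule then reads $nR^2_{\rm CV}>a\log M$, where $R^2_{\rm CV}=\hat G/\|r\|^2$ is the cross-validated $R^2$.

### 2.2 The Null Bound and Size Control

**Theorem 1 (Null bound).** *Let Assumption 1 hold. For every $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$ and $\kappa$, with the following property. If $\ell\le c$, then for every design and every $x\ge1$, with conditional probability at least $1-CM(e^{-x}+\sqrt\ell)$,*

$$G(\eta;\varepsilon+\zeta)\le(4+\delta)\sigma^2x-c\,\sigma^2\|H_\eta\|_F^2+C\|\zeta\|^2\qquad\text{for all }\eta\in\Upsilon\text{ and all }\zeta\in\mathbb R^n .$$

*The term $\sqrt\ell$ can be dropped if the errors are Gaussian. For general errors it can be dropped if $4+\delta$ is replaced by $C$.*

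*Proof.* See Appendix A.1.

The continuum of ridge parameters costs nothing to first order. The bound also holds for all $\zeta$ at once, so the estimation effect may depend on the errors in any way. Taking $x=(1+\delta)\log M$ with $\delta$ small gives size control.

**Corollary 1 (Size).** *Let Assumptions 1 and 2 hold with $f=0$. Suppose that $M\to\infty$, $M^2\ell\to0$ and $\hat\sigma^2\ge(1-o_p(1))\sigma^2$. For every $a>4$, the CV test rejects with probability tending to zero. For Gaussian errors, $\ell\to0$ may replace $M^2\ell\to0$.*

The default $\hat\sigma^2$ qualifies when all error variances equal $\sigma^2$. Under heteroscedasticity one can use any estimated upper bound on the conditional variance.

### 2.3 Power

Define the signal-to-noise ratio of a kernel by

$$u(k)=\frac{\mathbf f^\top K^\circ\mathbf f}{\big(2\sigma^4\|K^\circ\|_F^2+6\sigma^2\|K^\circ\mathbf f\|^2\big)^{1/2}} .$$

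With $4$ in place of $6$, this is the mean of the KCM statistic $(\mathbf f+\varepsilon)^\top K^\circ(\mathbf f+\varepsilon)$ divided by its standard deviation under homoscedasticity. The second term in the denominator is negligible at the detection boundaries of Section 3.

**Theorem 2 (Oracle inequality for power).** *Let Assumptions 1 and 2 hold, let $\ell\to0$, and let $z=z_n\to\infty$. Suppose that, with probability tending to one, some $k\in\mathcal K$ satisfies $u(k)\ge z$ and $\ell\|K^\circ\|_F\ge3z$. Then*

$$\hat G\ge(2-o_p(1))\,\sigma^2z^2 .$$

*In particular, if $\hat\sigma^2\le(1+o_p(1))\sigma^2$ and $\liminf z^2/\log M>a/2$, the power of the CV test tends to one.*

*Proof.* See Appendix A.1.

The second condition on $k$ excludes only Gram matrices that are close to the identity. As $a\downarrow4$, the requirement becomes $u(k)>\sqrt{2\log M}$, which is the Bonferroni threshold for $M$ standard normal statistics.

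## 3. Adaptive Optimality

From now on the $X_i$ are i.i.d. and $\ell=(\log n)^{-3}$. Section 3.1 gives rates for Gaussian kernels, Section 3.2 gives the exact boundary, and Section 3.3 examines the lower limit on $\lambda$.

### 3.1 The Gaussian Kernel

**Corollary 2 (Adaptive rate).** *Let $X$ have a fixed bounded density $p$ on $\mathbb R^d$. Let $\mathcal K$ consist of the kernels $\exp(-\gamma\|x-x'\|^2)$ with $\gamma=2^j$, $0\le j\le4\log_2n$. Let Assumptions 1 and 2 hold and let $\hat\sigma^2=O_p(1)$. Suppose that, for some fixed $s,L>0$,*

$$\int|\omega|^{2s}|\widehat{fp}(\omega)|^2d\omega\le L^2\qquad\text{and}\qquad \|fp\|_{L^2(dx)}\Big(\frac{n}{\sqrt{\log\log n}}\Big)^{2s/(4s+d)}\to\infty .$$

*Then the power of the CV test tends to one, for every $a$.*

*Proof.* See Appendix A.2.

### 3.2 The Exact Detection Boundary

Let $X$ be uniform on the torus $[0,1)^d$. Write $f_\omega$, $\omega\in\mathbb Z^d$, for the coefficients of $f$ in the basis $e_\omega(x)=e^{2\pi i\omega\cdot x}$. The alternatives are

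$$\mathcal F(s,L,\rho)=\Big\{f:\ \sum_\omega|\omega|^{2s}|f_\omega|^2\le L^2,\quad \|f\|_\infty\le b,\quad\|f\|_2\ge\rho\Big\}.$$

Let $|\mathbb B|$ be the volume of the unit ball in $\mathbb R^d$. Define $\rho_n^*=\rho_n^*(s,L)$ as the solution of $U_n(\rho)^2=2\log\log n$, where

$$U_n(\rho)^2=\frac{1+2s/d}{|\mathbb B|\,(1+4s/d)^{1+d/(2s)}}\cdot\frac{n^2\rho^{4+d/s}}{\sigma^4L^{d/s}} .$$

This is the detection index of Ermakov (1990) and Ingster and Sapatinas (2009). We use Ermakov's weights as the spectra of our kernels:

$$k_{R,\tau}(x,x')=\sum_\omega\mu_\omega e_\omega(x-x'),\qquad \mu_\omega=\frac{w_\omega}{\sum_{\omega'}w_{\omega'}},\qquad w_\omega=\big(1-(|\omega|/R)^{2\tau}\big)_+ .$$

Put $n_*=\lceil\log\log n\rceil$. The family $\mathcal K_n$ consists of the kernels for which $\log R$ and $\tau$ are multiples of $1/n_*$, with $1\le R\le n^{2/d}$ and $0<\tau\le n_*$. Thus $M\asymp n_*^3\log n$, so that $\log M\sim\log\log n$ and $M^2\ell\to0$. We use the default $\hat\sigma^2$. The test does not depend on $s$, $L$, $b$ or $\sigma$.

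**Theorem 3 (Exact adaptation).** *Fix $0<s_1<s_2<\infty$ and $L>0$.*

*(i) Let Assumptions 1 and 2 hold. Let $t>0$ satisfy $a<4t^{4+d/s}$ for all $s\in[s_1,s_2]$. Then the power of the CV test over $\mathcal K_n$ tends to one, uniformly over $s\in[s_1,s_2]$ and $f\in\mathcal F(s,L,t\rho_n^*(s,L))$.*

*(ii) Let $\theta_0$ be known, and let $\mathbb E_{f,\nu}$ denote expectation when the errors are $N(0,\nu)$. For every $\delta\in(0,1)$ and every sequence of tests $\phi_n$,*

$$\inf\ \mathbb E_{f,\nu}\,\phi_n\le\mathbb E_{0,\sigma^2}\,\phi_n+o(1),$$

*where the infimum is over $s\in[s_1,s_2]$, $f\in\mathcal F(s,L,(1-\delta)\rho_n^*(s,L))$ and $\nu\in[\sigma^2/2,\sigma^2]$.*

*Proof.* See Appendix A.2.

Take $t=1+\delta$ and $4<a<4(1+\delta)^4$. Under homoscedasticity, both error probabilities of the CV test then tend to zero at distance $(1+\delta)\rho_n^*$. At distance $(1-\delta)\rho_n^*$, no test has worst-case power above its size. A diagonal argument gives a sequence $a_n\downarrow4$ that serves all $\delta$ at once.

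The two parts also show that the constant in Theorem 1 cannot be lowered.

**Corollary 3 (An iterated-logarithm law for CV).** *Let $\theta_0$ be known, let the errors be $N(0,\sigma^2)$, and use the family $\mathcal K_n$. Under $H_0$,*

$$\frac{nR^2_{\rm CV}}{\log\log n}\xrightarrow{p}4 .$$

*Proof.* The upper bound is Corollary 1. For $a<4$, part (i) of Theorem 3 applies with some $t<1$. Part (ii) then forces the null rejection probability to tend to one. ∎

### 3.3 The Lower Limit on the Regularization Parameter

Li (2025) keeps $\lambda$ above a fixed $\lambda_L>0$. Under that restriction CV misses some alternatives at nearly the estimation rate, even with all the bandwidths of $\mathcal K_n$ available.

**Proposition 1.** *In the setting of Section 3.2, let Assumption 1 hold and fix $\lambda_L,s,L>0$. There are $\rho_n\asymp(n\log^3n)^{-s/(2s+d)}$ and $f\in\mathcal F(s,L,\rho_n)$ such that*

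$$\sup_{k\in\mathcal K_n,\ \lambda\ge\lambda_L}|G(\eta;\mathbf f+\varepsilon)-G(\eta;\varepsilon)|=o_p(1).$$

*Proof.* See Appendix A.2.

## 4. Optimality of the Selector under Sample Splitting

We now turn to the protocol of Li (2025). A selection sample of size $m$ and an independent testing sample of size $n$ are drawn, with $m/(m+n)\to\vartheta\in(0,1)$. The design is uniform on the torus, $\theta_0$ is known, and the errors are $N(0,\nu)$ with $\nu\in[\sigma^2/2,\sigma^2]$.

**The cross-validated split test.** On the selection sample, choose $\hat\eta$ by leave-one-out CV with $\ell=(\log m)^{-3}$ and the kernels

$$\mathcal K_m'=\{k_{R,\tau}\in\mathcal K_m:\ \tau\ge d/4,\ \ (\log m)^2\le R^d\le m/(\log m)^6\}.$$

On the testing sample, compute $T=r^\top S_{\hat\eta}r$, which is the second projection statistic of Li (2025). Compute replicates $T_1^*,\dots,T_B^*$ by multiplying the residuals by independent random signs. Reject if $1+\#\{j:T_j^*\ge T\}\le\alpha(B+1)$, where $B$ is fixed and $\alpha(B+1)\ge1$. By exchangeability, the size is at most $\alpha$.

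**The competitors.** A *quadratic split test* uses the testing responses only through the signs of a fixed number of polynomials of degree at most two. The polynomials and the final decision may depend in any way on the selection sample, on all the covariates, and on auxiliary randomness.

This class contains the test above. It also contains both statistics of Li (2025) and the KCM statistic, with any learned kernel, any selection rule and a fixed number of multiplier draws. It contains $t$-tests based on a learned instrument as well.

**Theorem 4 (Optimality of the CV selector).** *Fix $L>0$ and $\delta\in(0,1)$.*

*(i) Let $d/4<s_1<s_2<\infty$. The power of the cross-validated split test tends to one, uniformly over $s\in[s_1,s_2]$ and $f\in\mathcal F(s,L,(1+\delta)\rho_m^*(s,L))$.*

*(ii) Let $0<s_1<s_2<\infty$. Every sequence of quadratic split tests satisfies the inequality of Theorem 3(ii) with $\rho_m^*$ in place of $\rho_n^*$.*

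*Proof.* See Appendix A.3.

**Remark (The split ratio).** The boundary depends only on the selection sample. By Theorem 3, the unsplit CV test attains $\rho^*_{m+n}$. Splitting therefore multiplies the required number of observations by exactly $1/\vartheta$. The reason is that locating the right scale among about $\log m$ candidates needs a signal-to-noise ratio of $\sqrt{2\log\log m}$, while confirming it needs only a ratio that diverges.

## 5. Conclusion

When the kernel and the ridge parameter are tuned together, least-squares CV is optimal for specification testing. Its minimized criterion attains the exact adaptive detection boundary, and its minimizer is an optimal selector for a split-sample test.

Theorems 1 and 2 hold for every design. The exact boundaries are proved for a uniform periodic design, with lower bounds under Gaussian errors. We have not treated $k$-fold CV or general moment restrictions, and we do not know whether Theorem 4(i) extends to $s\le d/4$.

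**Practical guidance.**

1. Let $\lambda$ range down to nearly $1/n$, and include bandwidths well below those suited to estimation.
2. If the sample is split and rough alternatives matter, give most of it to selection. At the adaptive boundary, the 15–20% share recommended by Li (2025) costs a factor of at least five in sample size.
3. The constants are approached on the scale of $\log\log n$. They are not finite-sample calibrations, and they do not contradict simulations at moderate sample sizes.

## References

Bellec, P. C. and Yang, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35, 667–679.

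Gauran, I. I., Ombao, H. and Yu, Z. (2024). Predictive performance test based on the exhaustive nested cross-validation for high-dimensional data. arXiv:2408.03138.

Gretton, A., Sejdinovic, D., Strathmann, H., Balakrishnan, S., Pontil, M., Fukumizu, K. and Sriperumbudur, B. K. (2012). Optimal kernel choice for large-scale two-sample tests. *NeurIPS* 25.

Guerre, E. and Lavergne, P. (2005). Data-driven rate-optimal specification testing in regression models. *Ann. Statist.* 33, 840–870.

Hagrass, O. and Sriperumbudur, B. K. (2026). Regularization vs. convolution in kernel-based hypothesis testing. arXiv:2611.06778.

Horowitz, J. L. and Spokoiny, V. G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica* 69, 599–631.

Ingster, Yu. I. and Sapatinas, T. (2009). Minimax goodness-of-fit testing in multivariate nonparametric regression. *Math. Methods Statist.* 18, 241–269.

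Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models.* Springer.

Ji, P. and Nussbaum, M. (2012). Sharp adaptive nonparametric testing for Sobolev ellipsoids. arXiv:1210.8162.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* 22, 835–866.

Kübler, J. M., Stimper, V., Buchholz, S., Muandet, K. and Schölkopf, B. (2022). AutoML two-sample test. *NeurIPS* 35.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52, 3396–3410.

Li, Y. (2025). Data-driven tuning in kernel specification tests: selection asymptotics, validity, and power. arXiv:2505.01161.

Muandet, K., Jitkrittum, W. and Kübler, J. (2020). Kernel conditional moment test via maximum moment restriction. *UAI*, 41–50.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

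Sang, S., Lin, S.-B. and Zhu, X. (2026). Spectral regularization for regression specification testing. arXiv:2611.41238.

Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B. and Gretton, A. (2023). MMD aggregated two-sample test. *J. Mach. Learn. Res.* 24.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24, 2477–2498.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Verzelen, N. and Villers, F. (2010). Goodness-of-fit tests for high-dimensional Gaussian linear models. *Ann. Statist.* 38, 704–752.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *J. Econometrics* 75, 263–289.

## Appendix A. Proofs of the Main Results

By rescaling we take $\sigma=1$. We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. Under Assumption 1, for every matrix $A$ and every $y>0$,

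$$\mathbb P\big(|\varepsilon^\top A\varepsilon-\mathbb E\,\varepsilon^\top A\varepsilon|>C_0(\|A\|_F\sqrt y+\|A\|_{\rm op}\,y)\big)\le2e^{-y},\tag{HW}$$

where $C_0$ depends only on $\kappa$.

### A.1 Proofs for Section 2

We argue conditionally on the design. Part (c) of the first lemma is the leave-one-out counterpart of the ordering of smoothers used by Kneip (1994) and Bellec and Yang (2019).

**Lemma 1 (Leave-one-out weights).** *Let $\eta\in\Upsilon$ and $\ell_\eta=\max_iS_{ii}$.*

*(a) $\ell_\eta\le1/(n\lambda)\le\ell$. The eigenvalues of $S^\circ$ lie in $[-\ell,1]$, and $((S^\circ)^2)_{ii}\le\ell$.*

*(b) $\|S^\circ\|_F\le\|H\|_F\le2\|S^\circ\|_F$, $\|H\|_{\rm op}\le2$, $\|H-S^\circ\|_F\le2\ell\|S^\circ\|_F$ and $\|H-S^\circ\|_{\rm op}\le2\ell_\eta$. Moreover $Q\preceq I$, $\|Q\|_{\rm op}\le8$, $\|Q\|_F\le4\|H\|_F$ and $\|Q-(2S-S^2)\|_{\rm op}\le C\ell_\eta$.*

*(c) $\|H\|_F\le\|K^\circ\|_F/(n\lambda)$. For a fixed kernel and $\lambda\le\lambda'$,*

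$$\|H_\lambda-H_{\lambda'}\|_F^2\le\|H_\lambda\|_F^2-\|H_{\lambda'}\|_F^2 .$$

*Proof.* Part (a) follows from $0\preceq S\preceq I$, $S\preceq K/(n\lambda)$ and $\sum_{j\neq i}S_{ij}^2\le(S^2)_{ii}\le S_{ii}$.

Part (b) follows from $H=(I-\operatorname{diag}S)^{-1}S^\circ$, $\ell\le1/2$ and $Q=I-(I-H)^\top(I-H)$.

For (c), row $i$ of $H$, without its zero diagonal entry, is $(K_{-i}+n\lambda I)^{-1}k_i$. Here $K_{-i}\succeq0$ is $K$ without row and column $i$, and $k_i=(K_{ji})_{j\ne i}$. This gives the first bound. In an eigenbasis of $K_{-i}$, each coordinate of this vector keeps its sign and decreases in modulus as $\lambda$ grows. Apply $(x-y)^2\le x^2-y^2$, valid for $0\le y\le x$, and sum over coordinates and rows. ∎

#### Proof of Theorem 1

By a union bound it suffices to treat one kernel. Constants with a numerical subscript depend only on $\kappa$. Let $\beta\in(0,1/2]$ be small, to be chosen, and assume $\ell\le\beta$. Put $t=(4+\delta)x$ and $\Sigma=\operatorname{Cov}(\varepsilon)$.

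**Removing the estimation effect.** Since $Q\preceq I$,

$$G(\eta;\varepsilon+\zeta)\le\varepsilon^\top(Q+\beta Q^2)\varepsilon+(1+\beta^{-1})\|\zeta\|^2 .$$

By Lemma 1(c), we may index $H$ by $v=\|H\|_F^2$, which ranges over an interval $[0,v_{\max}]$. Then $\|H_v-H_{v'}\|_F\le|v-v'|^{1/2}$. Put

$$Z_v=\varepsilon^\top(Q_v+\beta Q_v^2)\varepsilon+\beta v .$$

It suffices to bound $\mathbb P(\sup_vZ_v>t)$, and then to take $c=\beta$.

**Discretization.** Let $v_j=j\beta^2$ and $\mathcal I_j=[v_j,v_{j+1}]\cap[0,v_{\max}]$. By Lemma 1(b), $Q+\beta Q^2$ is a Lipschitz function of $H$ in Frobenius norm. By (HW), the increments of $Z_v-\mathbb EZ_v$ therefore have subexponential ($\psi_1$) norm at most $C_1|v-v'|^{1/2}$.

Chain over the dyadic partitions of $\mathcal I_j$. The largest of the $2^l$ increments at level $l$ has $\psi_1$ norm at most $C_1(l+1)\beta2^{-l/2}$, after enlarging $C_1$. Summing over $l$, the oscillation of the centered process on $\mathcal I_j$ has $\psi_1$ norm at most $C_2\beta$.

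Because $H$ has zero diagonal,

$$\mathbb EZ_v=-\|H_v\Sigma^{1/2}\|_F^2+\beta\|Q_v\Sigma^{1/2}\|_F^2+\beta v .$$

This varies by at most $C_2\beta(1+v_j)$ on $\mathcal I_j$.

**Passing to a symmetric matrix.** For each $j$, fix a $\lambda$ with $\|H\|_F^2=v_j$ and put $T_j=\varepsilon^\top(2S^\circ-(S^\circ)^2)\varepsilon$. Then $Z_{v_j}-T_j=\varepsilon^\top E\varepsilon+\beta v_j$, where

$$E=(H+H^\top-2S^\circ)-(H^\top H-(S^\circ)^2)+\beta Q^2 .$$

The first bracket has zero diagonal. Lemma 1(b) gives $\|E\|_F\le C_2\beta\sqrt{v_j}$, $\|E\|_{\rm op}\le C_2\beta$ and $|\mathbb E\,\varepsilon^\top E\varepsilon|\le C_2\beta v_j$.

Apply (HW) and the oscillation bound at level $y=t+v_j$, and sum over $j$. Outside an event of probability $C_3\beta^{-2}e^{-t}$,

$$\sup_{v\in\mathcal I_j}Z_v\le T_j+C_3\beta(t+v_j)\qquad\text{for all }j .$$

It remains to bound $\sum_j\mathbb P(\mathcal A_j)$, where $\mathcal A_j=\{T_j>t-C_3\beta(t+v_j)\}$.

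**Large norms.** We have $\mathbb ET_j=-\|S^\circ\Sigma^{1/2}\|_F^2\le-v_j/(4\kappa)$. Take $\beta$ so small that $C_3\beta\le1/(8\kappa)$. On $\mathcal A_j$ we then have $T_j-\mathbb ET_j>(t+v_j)/(8\kappa)$, so (HW) gives

$$\mathbb P(\mathcal A_j)\le2e^{-c_1(t+v_j)} .$$

Summing over all $j$ proves the last sentence of the theorem. Summing only over $v_j>t/c_1$ gives at most $C_4\beta^{-2}e^{-t}$.

At most $C_4\beta^{-2}t$ indices remain. For these, $\mathcal A_j$ implies $T_j>(1-C_4\beta)t$.

**The constant 4 for Gaussian errors.** Write $\varepsilon=\Sigma^{1/2}g$ with $g$ standard normal, and put $W=\Sigma^{1/2}S^\circ\Sigma^{1/2}$. Since $\Sigma\preceq I$, we have $T_j\le g^\top(2W-W^2)g$. The eigenvalues $w_i$ of $W$ lie in $[-\ell,1]$, sum to zero, and satisfy $\sum_iw_i^2\le v_j$. Therefore

$$\mathbb Ee^{T_j/4}\le\prod_i\big(1-w_i+w_i^2/2\big)^{-1/2}=\exp\Big\{-\frac12\sum_i\psi(w_i)\Big\},\qquad\psi(w)=w+\log(1-w+w^2/2).$$

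We have $\psi(0)=0$ and $\psi'(w)=(w^2/2)/(1-w+w^2/2)$. Hence $\psi(w)\ge0$ for $w\ge0$, and $\psi(w)\ge-|w|^3/6$ for $w<0$. It follows that $\mathbb Ee^{T_j/4}\le e^{\ell v_j}$. (The scale $4\sigma^2$ is also the temperature in the exponential weighting of Leung and Barron, 2006.)

For the remaining indices and every real $y$, this gives

$$\mathbb P(T_j>y)\le\exp(-y/4+\beta t/c_1).\tag{1}$$

Their total contribution is at most $C_4\beta^{-2}t\exp\{-(1-C_5\beta)t/4\}$. For $\beta$ small in terms of $\delta$ and $\kappa$, this is at most $Ce^{-t/(4+\delta)}=Ce^{-x}$.

**General errors.** Fix one of the remaining indices. We compare $T_j$ with its version $T_j'$ under Gaussian errors with the same variances.

The diagonal part of $T_j$ is $-\sum_i((S^\circ)^2)_{ii}\varepsilon_i^2$. It has the same mean under both laws, and variance at most $C_6\ell v_j$. By Chebyshev's inequality, it deviates from its mean by more than $\beta t$ with probability at most $C\ell/t$.

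The off-diagonal part is affine in each $\varepsilon_i$. Its slope is a linear form in the other errors, and the squared coefficients of this form sum to at most $36((S^\circ)^2)_{ii}$. Smooth the indicator of a half-line over a width $\beta t$, and replace the errors one at a time by Gaussian ones. The first two Taylor terms cancel in expectation, so the total change is at most

$$C_6(\beta t)^{-3}\sum_i((S^\circ)^2)_{ii}^{3/2}\le C_6(\beta t)^{-3}\sqrt\ell\,v_j\le C\sqrt\ell/t .$$

Thus $\mathbb P(T_j>y)\le\mathbb P(T_j'>y-3\beta t)+C\sqrt\ell/t$. Apply (1) to $T_j'$ and sum over the $O(t)$ remaining indices. This changes $C_5$ and adds $C\sqrt\ell$. ∎

#### Proof of Theorem 2

Take a kernel as in the statement. Put $\varsigma^2=\|K^\circ\|_F^2+3\|K^\circ\mathbf f\|^2$, so that $\mathbf f^\top K^\circ\mathbf f\ge\sqrt2\,\varsigma z$. Choose

$$t=\sqrt2\,z/\varsigma\le\ell/2,\qquad n\lambda=1/t-1\ge1/\ell .$$

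This $\lambda$ is admissible, and $K+n\lambda I=t^{-1}(I+tK^\circ)$.

**An exact formula for the gain.** Put $A=(I+tK^\circ)^{-1}$. Then $I-H=(\operatorname{diag}A)^{-1}A$. Since $K^\circ\succeq-I$, we have $0\prec A\preceq(1-t)^{-1}I$. The identity $A=I-tK^\circ+t^2K^\circ AK^\circ$ shows that $A_{ii}\ge1$ and $\sum_i(A_{ii}-1)\le2t^2\|K^\circ\|_F^2$. Hence

$$Q=(I-A^2)+A\Omega A,\qquad \Omega=I-(\operatorname{diag}A)^{-2},\qquad 0\preceq\Omega\preceq I,\qquad\operatorname{tr}\Omega\le4t^2\|K^\circ\|_F^2 .$$

**The mean.** For $x\ge-t$,

$$1-(1+x)^{-2}=2x-x^2\,\frac{3+2x}{(1+x)^2}\ge2x-\frac{3x^2}{(1-t)^2}.$$

Therefore $\mathbf f^\top Q\mathbf f\ge2t\,\mathbf f^\top K^\circ\mathbf f-3t^2(1-t)^{-2}\|K^\circ\mathbf f\|^2$. By Lemma 1(c),

$$\mathbb E\,\varepsilon^\top Q\varepsilon\ge-\|H\|_F^2\ge-t^2(1-t)^{-2}\|K^\circ\|_F^2 .$$

Adding the two bounds,

$$\mathbb E\,G(\eta;\mathbf f+\varepsilon)\ge2\sqrt2\,t\varsigma z-\frac{t^2\varsigma^2}{(1-t)^2}=(2-o(1))z^2 .$$

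**The fluctuations.** Both $\|(I-A^2)\mathbf f\|$ and $\|(I-A)\mathbf f\|$ are at most $Ct\|K^\circ\mathbf f\|$, and $\|\Omega\mathbf f\|^2\le b^2\operatorname{tr}\Omega$. Thus $\|Q\mathbf f\|\le Ct\varsigma=O(z)$. Also $\|Q\|_F\le4\|H\|_F=O(z)$.

So $G(\eta;\mathbf f+\varepsilon)$ has standard deviation $O(z)$, and $\|Q(\mathbf f+\varepsilon)\|=O_p(z)$. Adding $\zeta$ changes the gain by at most $2\|\zeta\|\,\|Q(\mathbf f+\varepsilon)\|+8\|\zeta\|^2=O_p(z)$. Hence $\hat G\ge G(\eta;r)\ge(2-o_p(1))z^2$. ∎

### A.2 Proofs for Section 3

Lemma 2 converts $u(k)$ into population quantities and is used for the upper bounds. Lemmas 3 and 4 are used for the lower bounds, here and in Appendix A.3.

Let $\mathbf L_k$ be the integral operator of $k$ on $L^2(\mathbb P_X)$. Put

$$q_k=\langle f,\mathbf L_kf\rangle,\qquad v_k=\mathbb E\,k(X_1,X_2)^2,\qquad\bar u=nq_k/\sqrt{2v_k}.$$

**Lemma 2.** *Let $\|f\|_\infty\le b$. Suppose that for some $D=D_n$ we have $\|\mathbf L_k\|_{\rm op}\le C/D$, $\sup_x\mathbb E\,k(x,X)^2\le C/D$ and $v_k\ge c/D$. If $\bar u\to\infty$ and $nDq_k\to\infty$, then $\|K^\circ\|_F^2=(1+o_p(1))n^2v_k$, $\mathbb P(u(k)>0)\to1$, and*

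$$u(k)^{-2}\le(1+o_p(1))\,\bar u^{-2}+O_p\big((nDq_k)^{-1}+\|f\|_2^2\,\bar u^{-2}\big).$$

*Proof.* For symmetric $h$, the variance of $\sum_{i\ne j}h(X_i,X_j)$ is at most $4n^3\mathbb E[\mathbb E(h\mid X_1)^2]+2n^2\mathbb Eh^2$. Note that $\|\mathbf L_kf\|_2^2\le Cq_k/D$ and $|k|\le1$.

The sum $\mathbf f^\top K^\circ\mathbf f$ has mean $n(n-1)q_k$. Its variance divided by its squared mean is at most $C(nDq_k)^{-1}+C\bar u^{-2}\to0$.

The sum $\|K^\circ\|_F^2$ has mean $n(n-1)v_k$, and the corresponding ratio is at most $C/n+C/(n^2v_k)$. This tends to zero, because $q_k\le Cb^2/D$ implies $n^2v_k\ge c\bar u^2$.

Finally, $\mathbb E\|K^\circ\mathbf f\|^2\le Cn^3q_k/D+Cn^2v_k\|f\|_2^2$. Substitute the three estimates into the definition of $u(k)$. ∎

#### Proof of Corollary 2

Put $\rho_n=(\sqrt{\log\log n}/n)^{2s/(4s+d)}$. Choose $\gamma\asymp\rho_n^{-2/s}$ on the grid, and let $D=\gamma^{d/2}$. The kernel conditions of Lemma 2 hold, because $p$ is bounded and $Dv_k\to(\pi/2)^{d/2}\int p^2$.

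By Plancherel's theorem, keeping only the frequencies $|\omega|\le\sqrt\gamma$,

$$Dq_k\ge c\big(\|fp\|^2_{L^2(dx)}-CL^2\gamma^{-s}\big).$$

So $Dq_k/\rho_n^2\to\infty$. Since $n\rho_n^2\asymp\sqrt{D\log\log n}$, we get $\bar u^2/\log M\to\infty$ and $nDq_k\ge n^c$. We also get $n^2v_k\ge n^c$.

Lemma 2 gives $u(k)^{-2}=o_p(1/\log M)$. Theorem 2 therefore applies with some $z\le\log n$ such that $z^2/\log M\to\infty$. ∎

#### Proof of Theorem 3(i)

**The constants.** For $j=1,2$ let $I_j=\int_{\mathbb R^d}(1-|x|^{2s})_+^j\,dx$. Integration in polar coordinates gives $I_1=2s|\mathbb B|/(2s+d)$ and $I_2/I_1=4s/(4s+d)$. Define $R(\rho)$ by

$$L^2R(\rho)^{-2s}=(1-I_2/I_1)\rho^2 .\tag{2}$$

Substitution shows that

$$U_n(\rho)^2=\frac{n^2\rho^4I_2}{2I_1^2R(\rho)^d}.\tag{3}$$

For the kernel $k_{R,\tau}$ put $W_j=\sum_\omega w_\omega^j$. Then $\|\mathbf L_k\|_{\rm op}=1/W_1$, and $\mathbb E\,k(x,X)^2=v_k=W_2/W_1^2$ for every $x$. If $R\to\infty$ and $\tau-s\to0$, Riemann sums give $W_j\sim I_jR^d$, uniformly in $s\in[s_1,s_2]$. So the kernel conditions of Lemma 2 hold with $D=R^d$.

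**A good kernel.** Let $\rho=t\rho_n^*$ and $f\in\mathcal F(s,L,\rho)$. Choose $k_{R,\tau}\in\mathcal K_n$ with $s\le\tau\le s+1/n_*$ and $R(\rho)\le R\le e^{1/n_*}R(\rho)$. Then

$$D\asymp(n^2/\log\log n)^{d/(4s+d)},\qquad n\rho^2\asymp\sqrt{D\log\log n}.\tag{4}$$

Since $\tau\geq s$, we have $w_\omega\ge1-(|\omega|/R)^{2s}$ for every $\omega$. By (2) and $\|f\|_2\ge\rho$,

$$W_1q_k\ge\|f\|_2^2-L^2R^{-2s}\ge(I_2/I_1)\|f\|_2^2 .$$

By (3), $\bar u\ge(1-o(1))z_0$, where $z_0=U_n(\rho)\|f\|_2^2/\rho^2\asymp n\|f\|_2^2/\sqrt D$. Lemma 2 now gives

$$u(k)^{-2}\le(1+o_p(1))z_0^{-2}+O_p\Big(\frac{1+D/n}{n\|f\|_2^2}\Big),\qquad\|K^\circ\|_F\ge(c-o_p(1))\frac{n}{\sqrt D}.\tag{5}$$

By (4), the remainder in (5) is $O_p(n^{-c})$, and $n/\sqrt D\ge n^c$.

**Conclusion.** Choose $a'$ with $a<a'<4\min_st^{4+d/s}$, and put $z^2=\frac12a'(1+\|f\|_2^2)\log\log n$. We have $U_n(\rho)^2=2t^{4+d/s}\log\log n$ and $1+\|f\|_2^2\le(1+\rho^2)\|f\|_2^2/\rho^2$. Hence $z^2\le(1-c)z_0^2$ for large $n$.

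By (5), Theorem 2 applies and gives

$$\hat G\ge(a'-o_p(1))(1+\|f\|_2^2)\log\log n .$$

By the law of large numbers, $\hat\sigma^2\le(1+o_p(1))(1+\|f\|_2^2)$. Since $\log M\sim\log\log n$, the test rejects with probability tending to one. ∎

#### Proof of Theorem 3(ii)

We calibrate the priors to a sample size $m$ and draw $N$ observations, where $m\le N\le Cm$. Here $N=m=n$; Appendix A.3 uses $N=m+n$. The argument is the truncated second-moment method (Ingster and Suslina, 2003). Following Verzelen and Villers (2010), we lower the error variance under the alternative so that the variance of the response is unchanged.

**The priors.** Let $J=\lfloor\log m/(\log\log m)^2\rfloor$, and let $s^{(1)},\dots,s^{(J)}$ be equally spaced in $[s_1,s_2]$. For $s=s^{(j)}$ put

$$\rho_j=\rho_m^*(s,L),\qquad R_j=R(\rho_j),\qquad D_j=R_j^d,\qquad k_j=k_{R_j,s},\qquad\alpha_j=(1-\delta)\rho_j^2 .$$

Under prior $j$, $f$ is a centered Gaussian process with covariance $\alpha_jk_j$, and the error variance is $1-\alpha_j$.

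Then $\mathbb E\|f\|_2^2=(1-\delta)\rho_j^2$. By (2),

$$\mathbb E\sum_\omega|\omega|^{2s}|f_\omega|^2=\alpha_jR_j^{2s}(1-W_2/W_1)=(1-\delta+o(1))L^2 .$$

Both sums have relative variance $O(1/D_j)$. By Bernstein's inequality for trigonometric polynomials, $\|f\|_\infty$ is at most twice the maximum of $|f|$ on a grid of $CD_j$ points. Hence $\|f\|_\infty=O_p(\rho_j\sqrt{\log m})=o_p(1)$.

So prior $j$ gives mass $1-o(1)$ to $\mathcal F(s^{(j)},L,(1-\delta)\rho_j)$, uniformly in $j$. It therefore suffices to bound the power averaged over the $J$ priors.

Given the design, the residual vector has law $\mathbb P_j=N(0,I+C_j)$ under prior $j$, where $C_j=\alpha_jK_j^\circ$. Under the null it has law $\mathbb P_0=N(0,I)$. Split $C_j$ into blocks $C_j^{11},C_j^{12},C_j^{21},C_j^{22}$, where index 1 refers to the first $m$ observations.

**Lemma 3 (Good designs).** *With probability tending to one, the following hold for all $j\ne l$ and for each block $*$:*

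$$\|C_j\|_{\rm op}\le m^{-c},\qquad\|C_j^{11}\|_F^2\le4(1-\delta)\log J,\qquad\|C_j\|_F^2\le C\log J,\qquad|\langle C_j^{*},C_l^{*}\rangle_F|\le1/J .$$

*Proof.* By (4), $\alpha_j\asymp\sqrt{D_j\log J}/m\le m^{-c}$ and $D_j\ge m^c$. Also $|\log(D_j/D_l)|\ge c(\log\log m)^2$ for $j\ne l$.

For any $j,l$, the inner product $\langle C_j^*,C_l^*\rangle_F$ is a sum of terms $\alpha_j\alpha_l(k_jk_l)(X_i,X_{i'})$ with $i\ne i'$. By translation invariance, terms belonging to different unordered pairs are uncorrelated. So its variance is at most $CN^2\alpha_j^2\alpha_l^2v_{k_l}\le m^{-c}$.

For $j=l$ its mean is $O(\log J)$. For the block $11$, (3) shows that the mean is $(4+o(1))(1-\delta)^2\log\log m$, and $\log J\sim\log\log m$.

For $D_l>D_j$, Parseval's identity gives $0\le\mathbb E(k_jk_l)\le C/D_l$. The mean is then at most $C\sqrt{D_j/D_l}\,\log J=o(1/J)$.

Chebyshev's inequality and a union bound prove the last three claims. For the first, sort the closed walks of length four by their number of distinct vertices. With $\mu_\omega$ the spectrum of $k_j$,

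$$\mathbb E\operatorname{tr}C_j^4\le\alpha_j^4\Big(N^4\sum_\omega\mu_\omega^4+2N^3v_{k_j}^2+N^2v_{k_j}\Big)\le C(\log J)^2\big(D_j^{-1}+N^{-1}+\alpha_j^2\big).$$

Apply Markov's inequality, $\|C_j\|_{\rm op}^4\le\operatorname{tr}C_j^4$, and a union bound. ∎

**Lemma 4 (The mixture is undetectable).** *Let $\mathcal L_j$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ for the first $m$ observations. Uniformly over the designs of Lemma 3,*

$$\max_j\mathbb P_j(\mathcal L_j>J^{1-\delta/2})\to0,\qquad\mathbb E_0\Big|\frac1J\sum_j\mathcal L_j-1\Big|\to0 .$$

*Proof.* Write $C_j$ for $C_j^{11}$. Under $\mathbb P_j$, $\log\mathcal L_j$ has the law of $\frac12g^\top C_jg-\frac12\log\det(I+C_j)$, with $g$ standard normal. Its mean is $(1+o(1))\|C_j\|_F^2/4\le(1-\delta+o(1))\log J$. Its variance is $\|C_j\|_F^2/2\le2\log J$. Chebyshev's inequality proves the first claim.

For $j\neq l$, a Gaussian integral gives

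$$\mathbb E_0\mathcal L_j\mathcal L_l=\det(I-C_jC_l)^{-1/2}=\exp\big\{\tfrac12\langle C_j,C_l\rangle_F+O(\|C_jC_l\|_F^2)\big\}=1+o(1).$$

Let $\bar{\mathcal L}=J^{-1}\sum_j\mathcal L_j\mathbf 1\{\mathcal L_j\le J^{1-\delta/2}\}$. Then $\mathbb E_0\bar{\mathcal L}\to1$ and $\mathbb E_0\bar{\mathcal L}^2\le J^{-\delta/2}+1+o(1)$. So $\bar{\mathcal L}\to1$ in $L^2(\mathbb P_0)$. The difference $J^{-1}\sum_j\mathcal L_j-\bar{\mathcal L}$ is nonnegative and its mean tends to zero. ∎

With $N=m=n$, Lemmas 3 and 4 show that the average power of any test exceeds its size by at most $o(1)$. This proves Theorem 3(ii). ∎

#### Proof of Proposition 1

Let $R_0=\lceil(n\log^3n)^{1/(2s+d)}\rceil$, $\rho_n=LR_0^{-s}$ and $f(x)=\sqrt2\rho_n\cos(2\pi R_0x_1)$. Then $f\in\mathcal F(s,L,\rho_n)$ for large $n$.

The spectrum of every kernel in $\mathcal K_n$ is radially nonincreasing and sums to one. So $\mu_\omega\le CR_0^{-d}$ when $|\omega|=R_0$, and

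$$\mathbb E\,\mathbf f^\top K\mathbf f/n\le\rho_n^2+Cn\rho_n^2R_0^{-d}\le C/\log^3n .$$

Put $y=\mathbf f+2\varepsilon$, so that $\mathbb E\,y^\top Ky/n\le C$. The difference of the two gains is $\mathbf f^\top Qy$. By Lemma 1(a,b), the bound $0\preceq2S-S^2\preceq2K/(n\lambda_L)$ and the Cauchy–Schwarz inequality,

$$|\mathbf f^\top Qy|\le\frac Cn\Big\{(\mathbf f^\top K\mathbf f)^{1/2}(y^\top Ky)^{1/2}+\|\mathbf f\|\,\|y\|\Big\}.$$

Bound each maximum over kernels by a sum. The right side is then $O_p(M(\log n)^{-3/2}+\rho_n)=o_p(1)$, uniformly in $\eta$. ∎

### A.3 Proofs for Section 4

For $\eta=(k_{R,\tau},\lambda)$ with $k_{R,\tau}\in\mathcal K_m'$, put

$$D=R^d,\qquad p_\omega=\frac{\mu_\omega}{\mu_\omega+\lambda},\qquad V=\sum_\omega p_\omega^2,\qquad\mathcal N=\sum_\omega p_\omega|f_\omega|^2,\qquad\chi=\frac{\sqrt m\,\|f\|_2^2}{\log m}.$$

In the terms of Li (2025), $V$ is the variance term of the CV criterion and $\mathcal N$ is the noncentrality of the second projection statistic. The next lemma ties both samples to these two quantities.

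**Lemma 5.** *With probability tending to one, on each of the two samples and for all such $\eta$,*

$$\|S^\circ\|_F^2\asymp V,\qquad\|S\|_{\rm op}\le C\sqrt{V/D},\qquad\ell_\eta\|\mathbf f\|^2\le C\chi\sqrt V,$$

$$c\,m\mathcal N-C\chi\sqrt V\le\mathbf f^\top S^\circ\mathbf f\le\mathbf f^\top S\mathbf f\le C\big(m\mathcal N+\chi\sqrt V\big).$$

*Proof.* Let $N\asymp m$ be the size of the sample. Let $\Phi=(e_\omega(X_i))$ have one column for each $\omega$ with $|\omega|^d\le m/(\log m)^6$, and let $D_0$ be the number of columns. Each row has squared norm $D_0$, and $\mathbb E\,\Phi^*\Phi=NI$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), $\frac12I\preceq\Phi^*\Phi/N\preceq2I$ with probability at least $1-2D_0e^{-cN/D_0}\to1$.

Keeping only the columns with $\mu_\omega>0$, we have $S=\Phi(\Phi^*\Phi+N\lambda\operatorname{diag}(1/\mu_\omega))^{-1}\Phi^*$. With $P=\operatorname{diag}(p_\omega)$, it follows that

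$$\tfrac12\Phi P\Phi^*/N\preceq S\preceq2\Phi P\Phi^*/N .\tag{6}$$

Since $\tau\ge d/4$, we have $w_\omega\ge1/4$, and hence $p_\omega\ge p_0/4$, for $|\omega|\le R/2$. Thus $p_0=\max_\omega p_\omega\le C\sqrt{V/D}$ and $\sum_\omega p_\omega\le C\sqrt{DV}$.

Now (6) gives $\|S\|_F^2\asymp V$, the bound on $\|S\|_{\rm op}$, and $\ell_\eta\le C\sqrt{DV}/m$. In particular $\sum_iS_{ii}^2\le CDV/m=o(V)$, so $\|S^\circ\|_F^2\asymp V$.

Let $\hat f=\Phi^*\mathbf f/N$, so that $\mathbb E|\hat f_\omega-f_\omega|^2\le\|f\|_2^2/N$. There are $o(\log^2m)$ kernels. By Markov's inequality and a union bound, with probability tending to one,

$$N\sum_{|\omega|<R}|\hat f_\omega-f_\omega|^2\le D\|f\|_2^2\log^2m\quad\text{for all kernels},\qquad\|\mathbf f\|^2\le m\|f\|_2^2\log^2m .$$

Since $\sqrt D\log^2m\le\sqrt m/\log m$, both $N\sum_\omega p_\omega|\hat f_\omega-f_\omega|^2$ and $\ell_\eta\|\mathbf f\|^2$ are at most $C\chi\sqrt V$. By (6), $\mathbf f^\top S\mathbf f\asymp N\sum_\omega p_\omega|\hat f_\omega|^2$. The last display of the lemma follows. ∎

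#### Proof of Theorem 4(i)

All statements below hold with probability tending to one.

**The maximal gain is large.** Put

$$z^2=\max\big\{2(1+\delta)^4\log\log m,\ \ m\|f\|_2^4/\log m\big\}.$$

Use the kernel from the proof of Theorem 3(i), with $m$ in place of $n$ and $t=1+\delta$. Because $s\ge s_1>d/4$, (4) gives $m^c\le D\le m^{1-c}$, so this kernel belongs to $\mathcal K_m'$.

In (5) we have $z_0^2\ge2(1+\delta)^{4+d/s}\log\log m$ and $z_0^2\ge m^{1+c}\|f\|_2^4$. Also $z^2=o(m\|f\|_2^2)$ and $z=o(\ell m/\sqrt D)$. Theorem 2 therefore applies, and

$$\hat G\ge(2-o_p(1))z^2,\qquad\chi=o(z).\tag{7}$$

**A large gain requires a large noncentrality.** Put $A_\eta=m\mathcal N+\chi\sqrt V$. On the selection sample, Lemmas 1(b) and 5 and the bound $\ell_\eta\le\|S\|_{\rm op}$ give

$$\mathbf f^\top Q\mathbf f\le CA_\eta,\qquad\|Q\mathbf f\|^2\le C\|S\|_{\rm op}\,\mathbf f^\top S\mathbf f+C\ell_\eta^2\|\mathbf f\|^2\le C\sqrt{V/D}\,A_\eta .$$

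By Lemma 1, $Q$ is Hölder continuous of order $1/2$ in $v=\|H\|_F^2\in[0,4m]$. A Gaussian union bound over a grid of mesh $m^{-6}$ in $v$ gives, for all $\eta$,

$$|\varepsilon^\top Q\mathbf f|\le C\sqrt{\log m}\,\|Q\mathbf f\|+1\le C(A_\eta+\sqrt V)+1,$$

where the last step uses $D\ge\log^2m$.

For any fixed $\delta_1>0$, Theorem 1 and $\|H\|_F^2\asymp V$ give $G(\eta;\varepsilon)\le(4+\delta_1)\log\log m-2cV$ for all $\eta$, with $c$ depending on $\delta_1$. Add the three bounds and use $C(\chi+1)\sqrt V\le cV+C(\chi^2+1)$. This yields

$$G(\eta;\mathbf f+\varepsilon)\le(4+\delta_1)\log\log m-cV+Cm\mathcal N+C(\chi^2+1)\qquad\text{for all }\eta .$$

Choose $\delta_1$ with $4+\delta_1<4(1+\delta)^4$ and compare with (7). At $\eta=\hat\eta$ we obtain

$$m\mathcal N\ge c(z^2+V)\ge2c\,z\sqrt V .\tag{8}$$

**The testing sample.** Condition on the selection sample and on all covariates. Sign changes leave the diagonal part of $T$ unchanged, so we may replace $S$ by $S^\circ$ in $T$ and in every $T_j^*$.

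By Lemma 5, (7) and (8), the statistic $r^\top S^\circ r$ has mean at least $c\,m\mathcal N$. Its variance is at most $C(V+\|S^\circ\mathbf f\|^2)\le Cm\mathcal N$. Each sign-flipped version has second moment at most $2(1+b^2)^2\|S^\circ\|_F^2\le Cm\mathcal N$.

Since $m\mathcal N\ge cz^2\to\infty$, Chebyshev's inequality shows that $T>\max_jT_j^*$ with probability tending to one. ∎

#### Proof of Theorem 4(ii)

Use the priors of Appendix A.2 with $N=m+n$. Fix a design as in Lemma 3, and fix the auxiliary randomness. All bounds below are uniform in both. Let $y_1$ and $y_2$ be the selection and testing residuals.

**The conditional laws are nearly orthogonal.** Under $\mathbb P_j$ and given $y_1$, the vector $y_2$ has law $N(\xi_j,I+\Gamma_j)$, where

$$\xi_j=F_jy_1,\qquad F_j=C_j^{21}(I+C_j^{11})^{-1},\qquad\Gamma_j=C_j^{22}-F_jC_j^{12}.$$

By Lemma 3, each of $\|F_j-C_j^{21}\|_F$, $\|\Gamma_j-C_j^{22}\|_F$, $\|F_j\|_{\rm op}$ and $\|\Gamma_j\|_{\rm op}$ is at most $m^{-c}$. So the Gram matrix of $\Gamma_1,\dots,\Gamma_J$ has diagonal entries $O(\log J)$ and off-diagonal entries $O(1/J)$. Its operator norm is at most $C\log J$.

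Under $\mathbb P_0$, $\xi_j^\top\xi_l$ has mean $\langle F_j,F_l\rangle_F$ and variance at most $2\|F_j^\top F_l\|_F^2\le m^{-c}$. Hence there is an event $\mathcal E$, determined by $y_1$, with $\mathbb P_0(\mathcal E)\to1$, on which the Gram matrix of $\xi_1,\dots,\xi_J$ also has operator norm at most $C\log J$.

**A quadratic statistic covers few priors.** Consider one of the polynomials used by the test,

$$\varphi(y)=y^\top Ay+h^\top y+h_0,\qquad A=A^\top .$$

Constant polynomials can be ignored, so we may normalize by $\|A\|_F^2+\|h\|^2=1$. Put

$$\Delta_j(\varphi)=\langle A,\Gamma_j\rangle_F^2+\|A\xi_j\|^2+(h^\top\xi_j)^2 .$$

On $\mathcal E$, the two Gram bounds give $\sum_j\Delta_j(\varphi)\le C\log J$.

Call $j$ *covered* if $\Delta_j(\varphi)>J^{-\delta/4}$ for one of the polynomials. This event is determined by $y_1$. On $\mathcal E$, at most $CJ^{\delta/4}\log J$ indices are covered. By a change of measure and Lemma 4,

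$$\frac1J\sum_j\mathbb P_j(\mathcal E,\ j\text{ covered})\le CJ^{-\delta/2}J^{\delta/4}\log J+\max_j\mathbb P_j(\mathcal L_j>J^{1-\delta/2})\to0 .$$

Lemma 4 also gives $J^{-1}\sum_j\mathbb P_j(\mathcal E^c)\to0$.

**An uncovered prior is invisible.** Suppose that $\mathcal E$ holds and $j$ is not covered. Couple the two conditional laws by $y_2=\xi_j+(I+\Gamma_j)^{1/2}g$, with $g$ standard normal. Expanding the polynomial gives

$$\big(\mathbb E|\varphi(y_2)-\varphi(g)|^2\big)^{1/2}\le C\big\{\|\Gamma_j\|_{\rm op}+(1+\|\xi_j\|)\Delta_j(\varphi)^{1/2}\big\}\to0,$$

because $\|\xi_j\|^2\le C\log J$.

The inequality of Carbery and Wright (2001, Theorem 8) states that $\mathbb P\{|\varphi(g)|\le t(\mathbb E\varphi(g)^2)^{1/2}\}\le C\sqrt t$ for every nonzero polynomial of degree at most two, in any dimension. Here $\mathbb E\varphi(g)^2\ge2\|A\|_F^2+\|h\|^2\ge1$. So $\varphi(y_2)$ and $\varphi(g)$ have the same sign with probability $1-o(1)$, for all the polynomials at once.

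Let $\pi_0(y_1)$ be the null rejection probability given $y_1$. We have shown that the average power is at most $J^{-1}\sum_j\mathbb E_j\pi_0(y_1)+o(1)$. By Lemma 4 this equals $\mathbb E_0\pi_0(y_1)+o(1)$. Averaging over the design and the auxiliary randomness bounds the average power by the size plus $o(1)$. ∎
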